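# Four-Point Limits of Energy-Optimal Independent Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast with independent coordinates cannot reproduce a correlated ground truth. Under the logarithmic score, the best such forecast has the true marginals. We show that under the energy distance it does not. For a stationary Gaussian truth with bounded spectral density and any nonzero correlation, the marginal of the best i.i.d. forecast converges, as the dimension $d$ grows, to an explicit law with four atoms. Its excess kurtosis is twice the sum of the squared correlations at nonzero lags. For periodic truths the same holds among all forecasts with independent coordinates, and the result extends to non-Gaussian truths. Every forecast within $o(d^{-9/2})$ of the optimum has this limit, and the exponent is sharp.

## 1 Introduction

Consider a forecaster whose model for $Y\in\mathbb R^d$ draws the coordinates of the forecast $X$ independently. The marginals are unrestricted. Training with the energy score [2] amounts to minimizing the squared energy distance [3]

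$$
\mathcal D^2(X,Y)=\mathbb E\|X-Y\|-\tfrac12\mathbb E\|X-X'\|-\tfrac12\mathbb E\|Y-Y'\|,
$$

where primes denote copies and all four vectors are independent.

Langmore [1] expands $\mathcal D^2$ in moments to understand the compromises an imperfect forecast makes. For sequences with a finite correlation length, he finds that the marginals control the leading term, while correlations enter a factor $1/d$ lower. This suggests that a model unable to represent dependence will at least learn the marginals. Does it?

It does not. Let $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a correlation matrix of bounded operator norm, and put

$$
\kappa=\lim_{d\to\infty}\frac2d\|\Sigma-I\|_F^2,\qquad \tau_3=\lim_{d\to\infty}\frac1d\operatorname{Trace}(\Sigma^3).
$$

If $\kappa>0$, Theorem 3.1 shows that the marginal of the best i.i.d. forecast converges to the symmetric **four-point** law with

$$
\mathbb EX_1^2=1,\qquad \mathbb EX_1^4=3+\kappa,\qquad \mathbb EX_1^6=7+8\tau_3+47\kappa. \tag{1}
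$$

The weak response of the energy score to correlation was documented in [7]. In high dimension, the leading term of $\mathcal D^2$ sees only means and total variance [5, 6]. The closest work we know is by Yan and Zhang [4], who expand kernel distances to higher order and identify the moments visible at each order. These papers evaluate a given pair of distributions under moment assumptions. Here we minimize over a nonconvex class whose members need only have a finite mean. Factorized approximation has also been studied for the reverse Kullback–Leibler divergence, where the approximation to a Gaussian has shrunken variances [8].

Three ideas in the proof come from elsewhere. Identifying a discrete optimizer through its first variation is familiar from channel capacity [9]. The Gaussian feature map we use is standard [11]. Lemma 3.8 rests on the fact that rank-one tensors have curvature bounded independently of their order [10]; we prove the estimate we need directly.

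Section 2 explains the mechanism informally. Section 3 states, interprets and proves the results. Section 4 works through an example.

## 2 Intuition from the radius

This section is heuristic and is not used in the proofs.

In high dimension $X$ and $Y$ are nearly orthogonal, so $\|X-Y\|^2\approx\|X\|^2+\|Y\|^2$. The score therefore rewards matching the law of the radius. Now

$$
\operatorname{Var}\|Y\|^2=\sum_i\operatorname{Var}(Y_i^2)+\sum_{i\ne j}\operatorname{Cov}(Y_i^2,Y_j^2).
$$

An independent forecast lacks the second sum, which is about $\kappa d$. It compensates by raising every marginal fourth moment by $\kappa$.

At a lower order, the score penalizes this error in the marginals. The penalty depends on damped moments $\mathbb EX_1^4e^{-tX_1^2/d}$, so it pushes on the higher moments as well. Bounded changes in the second, fourth and sixth moments balance part of this push. Balancing the rest would require lowering the eighth moment by an amount of order $d$, which is impossible.

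The eighth moment is therefore driven to the smallest value that the lower moments allow. That minimum is attained by a Gauss quadrature rule [13], in this case with four nodes.

## 3 The optimal independent forecast

### 3.1 Statement of results

For a random vector $V\in\mathbb R^d$ write

$$
L_V(s)=\mathbb Ee^{-s\|V\|^2},\qquad \Lambda_V(s)=-\tfrac1d\log L_V(s).
$$

The truth $Y$ depends on $d$, and all limits are as $d\to\infty$.

**Assumptions 3.1.** There are constants $B,s_0>0$, independent of $d$, such that:

1. $Y\sim-Y$, each $\mathbb EY_i^2=1$, and $\mathbb Ee^{v\cdot Y}\le e^{B\|v\|^2/2}$ for all $v\in\mathbb R^d$.
2. $|\Lambda_Y^{(4)}|\le B$ on $[0,s_0]$.
3. The quantities
$$
K_{2,d}=\frac{\operatorname{Var}\|Y\|^2}{d},\qquad K_{3,d}=\frac{\mathbb E(\|Y\|^2-d)^3}{d},\qquad \kappa_d=\frac1d\sum_{i\ne j}\operatorname{Cov}(Y_i^2,Y_j^2)
$$
have finite limits $K_2,K_3,\kappa$, and $\kappa>0$.
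4. $K_3+44\kappa>K_2^2-K_2$.

Let $\mathcal F_d$ be the class of forecasts with i.i.d. coordinates and finite mean. If the law of $Y$ is invariant under cyclic shifts of the coordinates, $\mathcal F_d$ may instead be the class of **all** forecasts with independent coordinates and finite mean. The excess distance of $X\in\mathcal F_d$ is

$$
\mathcal E(X)=\mathcal D^2(X,Y)-\inf_{\tilde X\in\mathcal F_d}\mathcal D^2(\tilde X,Y).
$$

Given $k_1,k_2>0$ and $k_3\in\mathbb R$, let $\xi_-<0<\xi_+$ be the roots of $\xi^2-(k_3/k_2)\xi-k_2$, and put $W_\pm=k_1+\xi_\pm$. When $W_->0$, let $\nu[k_1,k_2,k_3]$ be the symmetric law on $\{\pm\sqrt{W_-},\pm\sqrt{W_+}\}$ that gives the outer pair total mass $-\xi_-/(\xi_+-\xi_-)$. Under this law, $x^2$ has first three cumulants $k_1,k_2,k_3$. Define

$$
\nu_*=\nu[1,\;K_2,\;K_3+44\kappa].
$$

Here $K_2\ge\kappa>0$, and assumption 4 is exactly the condition $W_->0$.

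**Theorem 3.1 (Four atoms).** *Under Assumptions 3.1:*

**(a)** *There are symmetric four-point laws $\nu_d$, whose atoms and weights converge to those of $\nu_*$, such that $X^\circ\sim\nu_d^{\otimes d}$ has $\mathcal E(X^\circ)=O(d^{-A})$ for every $A$.*

**(b)** *If $X\in\mathcal F_d$ and $\mathcal E(X)=o(d^{-9/2})$, then, in the Lévy metric,*
$$
\frac1d\sum_{i=1}^d\operatorname{dist}(\operatorname{Law}X_i,\nu_*)\to0.
$$
*If $\mathcal E(X)=o(d^{-11/2})$, the maximum over $i$ also tends to zero.*

**(c)** *There are i.i.d. forecasts with $\mathcal E(X)=O(d^{-9/2})$ whose marginals stay away from $\nu_*$.*

The change in kurtosis is already forced at a much coarser tolerance.

**Proposition 3.2 (Cost of the true marginal).** *Under Assumptions 3.1, the i.i.d. forecast with marginal $\frac1d\sum_i\operatorname{Law}Y_i$ has*
$$
\mathcal E(X)=\Big(\frac{15\,\kappa^2}{1024\sqrt2}+o(1)\Big)d^{-3/2}.
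$$
*Any i.i.d. forecasts with $\mathbb EX_1^6=O(1)$ and $\mathcal E(X)=o(d^{-3/2})$ satisfy $\mathbb EX_1^4-\frac1d\sum_i\mathbb EY_i^4\to\kappa$.*

**Proposition 3.3 (Three atoms).** *Suppose assumptions 1–3 hold and $K_3+44\kappa<K_2^2-K_2$. Then (a) and (b) hold with three-point laws, where $\nu_*$ is the symmetric law of variance one on $\{0,\pm\sqrt{1+K_2}\}$.*

### 3.2 On satisfying Assumptions 3.1

**Gaussian truths.** Let $Y\sim\mathcal N(0,\Sigma)$, with $\Sigma$ a correlation matrix of bounded operator norm and $\operatorname{Trace}(\Sigma^j)/d\to\tau_j$ for $j=2,3$. Then $\Lambda_Y(s)=\frac1{2d}\operatorname{Trace}\log(I+2s\Sigma)$, assumptions 1 and 2 hold, and

$$
K_2=2\tau_2,\qquad K_3=8\tau_3,\qquad\kappa=2(\tau_2-1).
$$

Cauchy–Schwarz gives $\tau_3\ge\tau_2^2$, so $K_3\ge2K_2^2$ and assumption 4 is automatic. The only requirement is $\kappa>0$, and $\nu_*$ then has the moments (1).

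For a stationary sequence with bounded spectral density and autocorrelations $r_k$, the limits exist by Szegő's theorem, and $\kappa=2\sum_{k\ne0}r_k^2$.

**M-dependent truths.** Let $(Y_i)$ be bounded, stationary and symmetric, with unit variance. Suppose that groups of coordinates more than $M$ apart are independent. Splitting the indices into residue classes and applying the inequalities of Hölder and Hoeffding gives assumption 1. The limits in assumption 3 are finite sums of joint cumulants.

For assumption 2 we use [12, Chapter 9]. If $d$ variables bounded by $A$ have a dependency graph of maximal degree $D$, the $n$th cumulant of their sum is at most $2^{n-1}n^{n-2}d(D+1)^{n-1}A^n$ in absolute value. Applied to the $Y_i^2$, this makes $\Lambda_Y$ analytic and bounded on a disc independent of $d$.

### 3.3 Interpretation and applications

**Weak correlation suffices.** As the correlations of a Gaussian truth are scaled to zero, $\nu_*$ tends to the four-point Gauss–Hermite rule, with nodes $\pm\sqrt{3\pm\sqrt6}$. At zero correlation the optimum is Gaussian. The limits of high dimension and weak correlation therefore do not commute.

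**A defect in dependence can look like a defect in the tails.** The model can represent the true marginals exactly, yet the loss prefers ones with a larger fourth moment. A larger ensemble does not change this, since the unbiased ensemble score has the same expectation at every size.

**The effects have different sizes.** In the expansion of [1], the missing correlation costs order $d^{-1/2}$. Raising the kurtosis recovers order $d^{-3/2}$, and the atoms are selected at order $d^{-9/2}$. For comparison, two i.i.d. vectors with bounded coordinates and seven equal moments have $\mathcal D^2=O(d^{-11/2})$ [4]. The larger $d^{-9/2}$ term is created by misspecification. It is still very small, and we make no claim that a finite training run resolves it.

**The error in (a) cannot be zero.** Let $Y$ be a nonsingular Gaussian, and add independent signs $\pm h$ to the coordinates of $X^\circ$. This raises $\mathbb E\|X-Y\|$ by $O(h^2)$. It raises $\mathbb E\|X-X'\|$ by at least a multiple of $h$, because two copies of $X^\circ$ coincide with positive probability.

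We do not treat $\kappa\le0$, equality in assumption 4, or non-identical marginals for a non-periodic truth.

### 3.4 Proof of the results

We construct a four-point law whose first variation is minimized exactly on its atoms. We then show that this first-order condition controls every product law.

#### Notation

We may assume that the law of $Y$ is invariant under cyclic shifts. Otherwise $\mathcal F_d$ is the i.i.d. class, and we apply a uniformly random shift to $Y$. This preserves the assumptions and changes $\mathcal D^2(X,Y)$ by a constant on $\mathcal F_d$.

Put $\varepsilon=1/d$, $T=(\log d)^2$ and $s=\varepsilon t$. Unless stated otherwise, $0<t\le T$ and $d$ is large. We write $\tilde O(x)$ for a quantity of norm at most $C(\log d)^Cx$. Constants do not depend on $d$, on $t$, or on the parameter $b$ below. In Lemmas 3.7 and 3.8 they also do not depend on $X$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and define

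$$
\phi_t(y)=e^{-ty^2}\sum_{j\ge0}\sqrt{\frac{(2t)^j}{j!}}\;y^je_j .
$$

Then $\langle\phi_t(y),\phi_t(y')\rangle=e^{-t(y-y')^2}$. Hence $\|\phi_t(y)\|=1$ and $\|\partial_y^k\phi_t(y)\|=C_kt^{k/2}$.

Put $p_V=\mathbb E\bigotimes_i\phi_t(\sqrt\varepsilon V_i)$, so that $\langle p_V,p_U\rangle=\mathbb Ee^{-s\|V-U\|^2}$ for independent $V,U$. The identity $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx})t^{-3/2}dt$ gives

$$
\mathcal D^2(X,Y)=\frac{\sqrt d}{4\sqrt\pi}\int_0^\infty\|p_X-p_Y\|^2\,t^{-3/2}dt. \tag{2}
$$

Let $k_1,k_2,k_3$ be the first three cumulants of $\|V\|^2$, divided by $d$. Call $V$ *regular* if:

- its law is symmetric and shift invariant;
- it satisfies the bounds in assumptions 1 and 2, with constants independent of $d$;
- $k_1=1+O(\varepsilon^2)$ and $k_2,k_3=O(1)$.

The truth is regular. So is any i.i.d. vector with a symmetric, uniformly sub-Gaussian marginal of variance $1+O(\varepsilon^2)$, because $-\Lambda_V^{(4)}$ is then the fourth cumulant of $V_1^2$ under a tilted law.

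For regular $V$ and $0\le\sigma\le4s$, Taylor's theorem gives

$$
\Lambda_V(\sigma)=k_1\sigma-\tfrac12k_2\sigma^2+\tfrac16k_3\sigma^3+O(\sigma^4),\qquad L_V(\sigma)=e^{-d\sigma}(1+\tilde O(\varepsilon)). \tag{3}
$$

The first expansion may be differentiated once.

**Lemma 3.4.** *If $V,U$ are regular, then $\langle p_V,p_U\rangle=e^{-2t}(1+\tilde O(\varepsilon))$. For $t\ge T$, $\|p_V\|^2\le2e^{-2T}$.*

*Proof.* Jensen's inequality gives the lower bound. For the upper bound, Cauchy–Schwarz gives

$$
\langle p_V,p_U\rangle^2\le L_V(2s)L_U(2s)\,\mathbb Ee^{4sV\cdot U}.
$$

Apply the sub-Gaussian bound to $V$, write the resulting exponential as a Gaussian integral, and apply the bound to $U$. This yields

$$
\mathbb Ee^{4sV\cdot U}\le\mathbb Ee^{8Bs^2\|U\|^2}\le(1-16B^2s^2)^{-d/2}=1+\tilde O(\varepsilon).
$$

Now use (3). The last claim holds because $\|p_V\|^2$ is nonincreasing in $t$. ∎

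#### The first variation

Let $b^*=\kappa\,(35/8,\,30,\,44)$. Let $\mathcal B$ be a small closed ball around $b^*$ on which $K_3+b_3>K_2^2-K_2$. For $b\in\mathcal B$, let $X^b$ be i.i.d. with marginal

$$
\nu[1+\varepsilon^2b_1,\;K_{2,d}+\varepsilon b_2,\;K_{3,d}+b_3].
$$

These marginals have uniformly bounded support, so $X^b$ is regular. Write

$$
u=\mathbb E\phi_t(\sqrt\varepsilon X_1^b),\qquad \rho=\|u\|^d,\qquad r=u^{\otimes d}-p_Y .
$$

By Lemma 3.4,

$$
\rho^2=e^{-2t}(1+\tilde O(\varepsilon)),\qquad\|r\|=\tilde O(\sqrt\varepsilon)\rho. \tag{4}
$$

Define $\gamma\in\ell^2$ by $\langle v,\gamma\rangle=\langle v\otimes u^{\otimes(d-1)},r\rangle$. By shift invariance, $v$ may be placed in any slot.

**Lemma 3.5.** *With $P_b(t)=b_1t-b_2t^2/2+b_3t^3/6$,*
$$
\gamma=\varepsilon^2e^{-2t}\Big[-P_b(t)\,e_0+\sqrt{2/3}\,\kappa_dt^2e_4+\tilde O(\sqrt\varepsilon\,t)\Big].
$$
*The odd coordinates of $\gamma$ vanish.*

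*Proof.* Let $\psi(x)=\mathbb Ee^{-s(X_1^b-x)^2}$. Then $\gamma=g(X^b)-g(Y)$, where

$$
g(V)=\mathbb E\Big[\phi_t(\sqrt\varepsilon V_1)\prod_{j\ge2}\psi(V_j)\Big].
$$

Since $\psi$ is even and $V\sim-V$, the odd coordinates vanish.

For fixed $k$ and $\sigma'=s+O(s^2)$, Cauchy–Schwarz and (3) give

$$
\mathbb E\big[|V_j|^ke^{sV_1^2}e^{-\sigma'\|V\|^2}\big]\le CL_V(2\sigma')^{1/2}\le Ce^{-t}. \tag{5}
$$

Put $a=\psi(0)$, so that $a^{d-1}=e^{-t}(1+\tilde O(\varepsilon))$. Let $\zeta$ have the law of $X_1^b$ reweighted by $e^{-sx^2}/a$, and put $m=\mathbb E\zeta^2$. Then $\psi(x)=ae^{-sx^2}\mathbb E\cosh(2sx\zeta)$. Because $\zeta$ is bounded, for all real $\lambda$,

$$
0\le\log\mathbb E\cosh(\lambda\zeta)\le C\lambda^2,\qquad |\log\mathbb E\cosh(\lambda\zeta)-m\lambda^2/2|\le C\lambda^4.
$$

Set $\sigma=s-2ms^2$. Using $|e^x-e^y|\le|x-y|e^{\max(x,y)}$,

$$
\Big|\prod_{j\ge2}\psi(V_j)-a^{d-1}e^{\sigma V_1^2-\sigma\|V\|^2}\Big|\le Ca^{d-1}s^4\sum_jV_j^4\,e^{sV_1^2-(s-Cs^2)\|V\|^2}.
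$$

By (5), replacing the product in $g(V)$ costs $\tilde O(\varepsilon^3t)e^{-2t}$.

The even coordinates of $\phi_t(\sqrt\varepsilon x)e^{\sigma x^2}$ form the vector

$$
(1-2ms^2x^2)e_0+\sqrt2\,sx^2e_2+\sqrt{2/3}\,s^2x^4e_4+O\big(s^3(1+x^6)e^{sx^2}\big).
$$

Shift invariance gives $\mathbb EV_1^2e^{-\sigma\|V\|^2}=L_V\Lambda_V'$, with both functions evaluated at $\sigma$. Thus, up to $\tilde O(\varepsilon^3t)e^{-2t}$,

$$
g(V)=a^{d-1}\Big[L_Ve_0+L_V\Lambda_V'\,(\sqrt2se_2-2ms^2e_0)+\sqrt{2/3}\,s^2\,\mathbb E\big(V_1^4e^{-\sigma\|V\|^2}\big)e_4\Big].
$$

We compare the three terms for $X^b$ and $Y$. By (3),

$$
d(\Lambda_{X^b}-\Lambda_Y)=\varepsilon^2P_b(t)+\tilde O(\varepsilon^3t),\qquad\Lambda_{X^b}'-\Lambda_Y'=\tilde O(\varepsilon^2).
$$

Hence $L_{X^b}-L_Y=e^{-t}[-\varepsilon^2P_b(t)+\tilde O(\varepsilon^3t)]$, and the middle terms differ by $\tilde O(\varepsilon^3t)e^{-t}$. For the last term,

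$$
\big|\operatorname{Cov}(V_1^4,e^{-\sigma\|V\|^2})\big|\le C\big(L_V(2\sigma)-L_V(\sigma)^2\big)^{1/2}=\tilde O(\sqrt\varepsilon)e^{-t}.
$$

Finally, $\mathbb EY_1^4=1+K_{2,d}-\kappa_d$, so $\mathbb E(X_1^b)^4-\mathbb EY_1^4=\kappa_d+O(\varepsilon)$. Combining these estimates proves the lemma. ∎

The rescaled first variation is the even function

$$
G_b(y)=\varepsilon^{-2}\int_0^T\langle\phi_t(y),\gamma\rangle\,t^{-3/2}dt.
$$

**Lemma 3.6.** *There are $b^{(d)}\to b^*$ and numbers $h_0=h_0(d)$ such that, for all $x\in\mathbb R$,*
$$
C^{-1}\varepsilon^4H(x)\le G_{b^{(d)}}(\sqrt\varepsilon x)-h_0\le C\varepsilon^4H(x).
$$
*Here $H(x)=\min\{d^4,\,(x^2-W_-)^2(x^2-W_+)^2\}$, and $W_\pm$ are the squared atoms of $X_1^{b^{(d)}}$.*

*Proof.* By Lemma 3.5 and the bounds on $\partial_y^k\phi_t$, the function $G_b(y)$ converges with its first eight derivatives, uniformly in $y\in\mathbb R$ and $b\in\mathcal B$, to $\Phi_b(y^2)$, where

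$$
\Phi_b(w)=\int_0^\infty e^{-(2+w)t}\Big[-P_b(t)+\tfrac23\kappa t^4w^2\Big]t^{-3/2}dt.
$$

With $z=2/(2+w)\in(0,1]$, the gamma integrals give

$$
\Phi_b=\sqrt{\frac{\pi z}2}\Big[-b_1+\frac{b_2}8z-\frac{b_3}{32}z^2+\frac58\kappa z(1-z)^2\Big]. \tag{6}
$$

At $b=b^*$ the bracket equals $\frac\kappa8(-35+35z-21z^2+5z^3)$, and

$$
\frac{d\Phi_{b^*}}{dz}=-\frac{35\kappa}{16}\sqrt{\frac\pi{2z}}\,(1-z)^3 .
$$

Thus $\Phi_{b^*}(w)-\Phi_{b^*}(0)$ is bounded, strictly increasing in $w\ge0$, and has a zero of order exactly four at $w=0$.

Let $F(b)\in\mathbb R^3$ consist of the Taylor coefficients of $w,w^2,w^3$ in $\Phi_b$. Then $F(b)=\mathsf A(b-b^*)$ for a matrix $\mathsf A$. This matrix is invertible. Indeed, the part of $d\Phi_b/dz$ that is linear in $b$ is $z^{-1/2}$ times a quadratic, which has a triple zero at $z=1$ only if $b=0$.

Put $y_\pm=\sqrt{\varepsilon W_\pm}$. Interpolate $G_b$ and $G_b'$ at the four points $\pm y_-,\pm y_+$ by a polynomial of degree at most seven. By uniqueness it is even, say $h_0+h_1y^2+h_2y^4+h_3y^6$. The map $F_d(b)=(h_1,h_2,h_3)$ is continuous. Divided differences are averages of derivatives, and the nodes tend to zero. Hence $F_d\to F$ and $h_0\to\Phi_b(0)$, uniformly on $\mathcal B$.

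For large $d$, the map $b\mapsto b^*-\mathsf A^{-1}(F_d-F)(b)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $b^{(d)}$. It satisfies $F_d(b^{(d)})=0$ and tends to $b^*$. At this point,

$$
G_{b^{(d)}}(y)-h_0=D_d(y)\,(y^2-y_-^2)^2(y^2-y_+^2)^2,
$$

where $D_d(y)$ is the eighth divided difference at $y$ and the doubled nodes.

On $|y|\le1$, $D_d$ converges uniformly to the positive continuous function $(\Phi_{b^*}(y^2)-\Phi_{b^*}(0))/y^8$. On $|y|\ge1$, uniform convergence places $G_{b^{(d)}}-h_0$ between two positive constants. Substituting $y=\sqrt\varepsilon x$ proves the lemma. ∎

From now on $b=b^{(d)}$, $G=G_b$, $X^\circ=X^b$, and $\nu_d$ is the marginal of $X^\circ$.

#### Comparison with an arbitrary product law

Let $X$ have independent coordinates and finite mean. Put $u_i=\mathbb E\phi_t(\sqrt\varepsilon X_i)$, so that $p_X=\bigotimes_iu_i$. Define

$$
\delta=\frac{\|p_X-u^{\otimes d}\|}\rho,\qquad\eta_i=\frac{\|u_i-u\|}{\|u\|},\qquad Q(X)=\int_0^T\delta^2\rho^2t^{-3/2}dt.
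$$

By (2), $Q(X)$ is finite. Write $u_i=\beta_i(u+\|u\|v_i)$ with $v_i\perp u$. Positivity of the Gaussian kernel and $\|u_i\|\le1$ give $0<\beta_i\le1/\|u\|$. With $\beta=\prod_i\beta_i$ and $S=\sum_i\|v_i\|^2$, orthogonality gives

$$
\delta^2=(\beta-1)^2+\beta^2\Big[\prod_i(1+\|v_i\|^2)-1\Big]\ge(\beta-1)^2+\beta^2S. \tag{7}
$$

In particular, if $\delta\le1/2$, then $\beta\in[1/2,3/2]$ and $S\le4\delta^2\le1$.

**Lemma 3.7.** *For every $i$, $\int_0^T\eta_i^2\rho^2t^{-3/2}dt\le CQ(X)$.*

*Proof.* Write $u_i-u=(\beta_i-1)u+u_i^\perp$. Then $\|u_i^\perp\|\le\min(1,\|v_i\|)\le2\delta$, whatever the size of $\delta$.

Let $f(t)=\langle u_i-u,e_0\rangle$. The definition of $\phi_t$ gives $\langle u_i-u,e_2\rangle=-\sqrt2\,tf'(t)$. Since $\langle u,e_0\rangle\ge1/2$ and $\langle u,e_2\rangle=\tilde O(\varepsilon)$,

$$
|\beta_i-1|\le2|f|+4\delta,\qquad t|f'|\le\tilde O(\varepsilon)|f|+C\delta .
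$$

Now $f(0)=0$ and $\rho$ is nonincreasing, so $\rho(t)|f(t)|\le\int_0^t\rho|f'|$. Hardy's inequality gives

$$
\int_0^Tf^2\rho^2t^{-3/2}dt\le16\int_0^T(tf')^2\rho^2t^{-3/2}dt.
$$

The left side is finite because $\mathbb E|X_i|<\infty$. Absorbing the $\tilde O(\varepsilon)|f|$ term bounds it by $CQ(X)$. Since $\eta_i\le C(|f|+\delta)$, the lemma follows. ∎

**Lemma 3.8.** *We have*
$$
\frac{4\sqrt\pi}{\sqrt d}\big[\mathcal D^2(X,Y)-\mathcal D^2(X^\circ,Y)\big]=(1+\tilde O(\sqrt\varepsilon))\,Q(X)+J(X)+R(X), \tag{8}
$$
*where*
$$
C^{-1}\varepsilon^6\sum_i\mathbb EH(X_i)\le J(X)\le C\varepsilon^6\sum_i\mathbb EH(X_i),\qquad R(X)\ge-Ce^{-2T}.
$$
*If $X$ is regular, then also $R(X)=O(e^{-2T})$.*

*Proof.* Use (2), and let $R(X)$ be the contribution from $t>T$. Its bounds follow from Lemma 3.4. For $t\le T$,

$$
\|p_X-p_Y\|^2-\|r\|^2=\rho^2\delta^2+2\sum_i\langle u_i-u,\gamma\rangle+2N,
$$

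where $N=\langle p_X-u^{\otimes d},r\rangle-\sum_i\langle u_i-u,\gamma\rangle$.

Since $G(\sqrt\varepsilon x)=h_0$ on the atoms of $\nu_d$, the middle term integrates to

$$
J(X)=2\varepsilon^2\sum_i\mathbb E[G(\sqrt\varepsilon X_i)-h_0].
$$

Lemma 3.6 gives the bounds on $J$. By Lemma 3.7, it remains to prove

$$
|N|\le\rho^2\Big[\tilde O(\sqrt\varepsilon)\,\delta^2+\tilde O(\varepsilon^2)\sum_i\eta_i^2\Big]. \tag{9}
$$

Lemma 3.5 gives $\|\gamma\|=\tilde O(\varepsilon^2)\rho^2$. If $\delta>1/2$, then $|N|\le\rho\delta\|r\|+2d\|\gamma\|$, and (9) follows from (4).

Suppose $\delta\le1/2$. Expand $p_X=\beta\bigotimes_i(u+\|u\|v_i)$, and let $n$ collect the terms containing at least two of the $v_i$. Then

$$
N=\Big[\beta-1-\sum_i(\beta_i-1)\Big]\langle u,\gamma\rangle+\|u\|\sum_i(\beta-\beta_i)\langle v_i,\gamma\rangle+\langle n,r\rangle .
$$

Put $\chi(x)=x-1-\log x$, which satisfies $0\le\chi(x)\le(x-1)^2(1+|\log x|)$. The bracket equals $\chi(\beta)-\sum_i\chi(\beta_i)$. Since $\rho/2\le\beta\|u\|^{d-1}\le\beta_i\le1/\|u\|$, we have $|\log\beta_i|=\tilde O(1)$. Also $|\beta_i-1|\le\eta_i$. So the bracket is at most $2\delta^2+\tilde O(1)\sum_i\eta_i^2$ in absolute value.

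For the second term,

$$
\sum_i|\beta-\beta_i|\,\|v_i\|\le\sum_i(\delta+\eta_i)\|v_i\|\le3\sqrt d\,\delta^2+\sum_i\eta_i^2.
$$

For the third, $\|n\|\le\rho\beta(e^S-1-S)^{1/2}\le\rho\beta S\le2\rho\delta^2$. Multiplying by the bounds on $\|\gamma\|$ and $\|r\|$ gives (9). ∎

#### Proof of Theorem 3.1

**(a)** The first two terms on the right of (8) are nonnegative. Hence $\mathcal E(X^\circ)\le C\sqrt d\,e^{-2(\log d)^2}$. The atoms and weights converge because $b^{(d)}\to b^*$.

**(b)** If $\mathcal E(X)=o(d^{-9/2})$, then (8) gives

$$
Q(X)=o(\varepsilon^5),\qquad \frac1d\sum_i\mathbb EH(X_i)\to0.
$$

Under the stronger hypothesis, $\sum_i\mathbb EH(X_i)\to0$. In both cases it suffices to show that $X_i\Rightarrow\nu_*$ along any sequence of dimensions and indices with $\mathbb EH(X_i)\to0$.

By Lemma 3.7, there is $t\in[1/2,1]$ with $\|u_i-u\|=o(\varepsilon^{5/2})$. Reading off coordinate $j$ gives

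$$
\mathbb EX_i^je^{-sX_i^2}\to\int x^jd\nu_*,\qquad j=0,1,2,3.
$$

Outside any fixed neighborhood of the atoms of $\nu_*$, both $1$ and $|x|^je^{-sx^2}$ are at most $CH(x)$. So the laws are tight, and every limit point is supported on these four atoms and has the same first three moments as $\nu_*$. The Vandermonde system then determines the weights.

**(c)** Fix a small $\theta>0$. Since $W_->0$ is an open condition, there is a symmetric four-point law $\tilde\nu_d$ whose second, fourth and sixth moments are those of $\nu_d$ divided by $1-\theta$. Let $X$ be i.i.d., with each coordinate equal to $0$ with probability $\theta$ and otherwise drawn from $\tilde\nu_d$.

This marginal has uniformly bounded support and matches $\nu_d$ through order seven. Taylor expansion of $\phi_t$ gives $\|u_1-u\|=O(s^4)$. Hence $\|p_X-u^{\otimes d}\|=O(ds^4)$ and $Q(X)=\tilde O(\varepsilon^6)$. Also $J(X)=O(\varepsilon^5)$. By (8) and (a), $\mathcal E(X)=O(d^{-9/2})$, while mass $\theta$ stays at zero. ∎

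#### Proof of Proposition 3.2

After the random shift, the marginal in question is the law of $Y_1$, so $X$ is regular. Its second and fourth moments differ from those of $\nu_d$ by $O(\varepsilon^2)$ and $-\kappa_d+O(\varepsilon)$ respectively. Taylor expansion gives

$$
u_1-u=-\tfrac1{24}\kappa_d\varepsilon^2\phi_t^{(4)}(0)+\tilde O(\varepsilon^3t).
$$

We have $\langle\phi_t^{(4)}(0),e_0\rangle=12t^2$ and $u=e_0+\tilde O(\varepsilon)$. Therefore

$$
\beta-1=-\tfrac12\kappa_d\varepsilon t^2+\tilde O(\varepsilon^2t),\qquad S=\tilde O(\varepsilon^3t^2).
$$

By (7),

$$
Q(X)\sim\frac{\kappa^2\varepsilon^2}4\int_0^\infty e^{-2t}t^{5/2}dt=\frac{15\sqrt\pi}{256\sqrt2}\kappa^2\varepsilon^2 .
$$

Since $J(X)=O(\varepsilon^5)$, the first claim follows from (8) and Theorem 3.1(a).

For the second claim, (8) gives $Q(X)=o(\varepsilon^2)$. The $e_0^{\otimes d}$ coordinate shows that $L_X(\varepsilon t)-L_{X^\circ}(\varepsilon t)$ is $o(\varepsilon)$ in $L^2[0,1]$. Both functions are bounded below there, so the same holds for the difference of their logarithms. The sixth moment bound gives

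$$
\log L_X(\varepsilon t)=-t\,\mathbb EX_1^2+\tfrac12\varepsilon t^2\operatorname{Var}(X_1^2)+O(\varepsilon^2).
$$

Linear independence of $t$ and $t^2$ gives $\mathbb EX_1^2\to1$ and $\operatorname{Var}(X_1^2)\to K_2$. The claim follows because $\mathbb EY_1^4\to1+K_2-\kappa$. ∎

#### Proof of Proposition 3.3

Take the marginal of $X^b$ to be symmetric on $\{0,\pm\sqrt{W_+}\}$, with the first two cumulants of its square as before. The third cumulant is now determined, and

$$
b_3\to\bar b_3:=K_2^2-K_2-K_3>44\kappa,
$$

uniformly for bounded $(b_1,b_2)$. Lemma 3.5 is unchanged. In (6), there is a unique $(b_1,b_2)$ for which

$$
\frac{d\Phi}{dz}=-\sqrt{\frac\pi{2z}}\Big[\frac{35\kappa}{16}(1-z)^3+\frac5{64}(\bar b_3-44\kappa)(1-z)^2\Big].
$$

Then $\Phi(w)-\Phi(0)$ is bounded and strictly increasing, with a zero of order exactly three.

Repeat the proof of Lemma 3.6 with these two parameters and the doubled nodes $0,\pm y_+$. Its conclusion holds with $\varepsilon^4H$ replaced by $\varepsilon^3\tilde H$, where

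$$
\tilde H(x)=\min\{d^3,\;x^2(x^2-W_+)^2\}.
$$

Lemmas 3.7 and 3.8 follow as before, now with $J(X)\ge C^{-1}\varepsilon^5\sum_i\mathbb E\tilde H(X_i)$. The proofs of (a) and (b) then apply with $\tilde H$ in place of $H$. ∎

## 4 A numerical example

Let $Y_i=(Z_i+Z_{i+1})/\sqrt2$, with $Z_i$ independent standard normals and indices taken modulo $d$. This truth is periodic, so Theorem 3.1 applies to all independent forecasts. Here

$$
\tau_2=\tfrac32,\qquad\tau_3=\tfrac52,\qquad\kappa=1,\qquad\nu_*=\nu[1,3,64],\qquad W_\pm=\frac{35\pm\sqrt{1051}}3 .
$$

The values below come from these formulas, not from simulation.

| | True marginal | Limit of the optimal marginal |
|---|---|---|
| Law | $\mathcal N(0,1)$ | $\pm0.928$ with total mass $0.9935$; $\pm4.741$ with total mass $0.0065$ |
| Second moment | 1 | 1 |
| Fourth moment | 3 | 4 |
| Sixth moment | 15 | 74 |

In the limit, each coordinate of the best independent forecast is a fair sign of size $0.93$, replaced about once in 155 draws by a spike of size $4.74$.
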